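# Verifying Faithful Thresholds for Tabular Cell Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Chain (MC) models fill missing table cells by counting weighted paths. The Datalog program extracted from such a model is known to be faithful when the extraction threshold equals the model's own threshold. We ask which other thresholds give a faithful program. They form an interval that is never a single point, and we determine the complexity of testing membership in it. At depth three the problem is coNEXP-complete, even for rank-one models over binary relations. At depth two it is coNP-complete for tables of bounded width, but coNEXP-complete for wide tables. The latter hardness disappears if a candidate may not repeat a value from its own row. The same classification holds for deciding whether two models have identical outputs. With max aggregation, both problems take polynomial time at every fixed depth.

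## 1 Introduction

A rule-based explanation is *faithful* if it reproduces a model's outputs on every database. Faithful extraction was studied for knowledge graphs by Tena Cucala et al. (2022) and Wang et al. (2024). Anonymous (2027) extended it to tables of arbitrary arity through the MC and MC-max models.

That construction has two thresholds. The model outputs candidates whose score exceeds $\beta$, and the extractor keeps rules whose score exceeds $\gamma$. Faithfulness is proved for $\gamma=\beta$, while adjusting $\gamma$ is suggested as a way to control the number of rules. A user who makes this adjustment needs to know whether the guarantee survives. Similarly, a user who rounds or retrains the weights needs to know whether the old explanation still applies.

These questions look like arithmetic, since a score is a nonnegative combination of path counts. However, the counts must all come from one database. We show that deciding whether such a database exists is as hard as tiling an exponentially large grid.

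The closest earlier results concern richer objects. Gervens et al. (2026) proved that realizing prescribed homomorphism counts is NEXP-complete, using general graphs as patterns. Exponential lower bounds are also known for verifying neural models that can express negation (Chernobrovkin et al., 2025; ten Cate et al., 2026). Our hard instances are monotone, have no activation function, and expose a single weighted sum over paths of two or three steps (see Appendix A).

We make three contributions: (1) a characterization of the faithful thresholds (Section 3); (2) coNEXP-completeness at rank one, both at depth three and over wide tables at depth two (Section 4); and (3) upper bounds showing that these depths are optimal and that max aggregation avoids the difficulty (Section 5).

*Table 1: Complexity of testing a threshold, and of testing equivalence of two models.*

| Model | Bounded arity | Unbounded arity |
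|---|---|---|
| MC, depth 1 | coNP-complete | coNP-complete |
| MC, depth 2 | coNP-complete | **coNEXP-complete** |
| MC, depth $\ge 3$ (fixed or in the input) | **coNEXP-complete** | **coNEXP-complete** |
| MC-max, fixed depth | in P | in P |
| MC-max, depth in the input | coNP-complete | coNP-complete |

## 2 Background

The models and programs below are those of Anonymous (2027).

**Databases and Paths.** A schema has $\delta$ predicates, with arities between $2$ and $\nu$. A database is a finite set of facts, each either complete or containing one null. A *transition* is a triple $d=(P,p,q)$, where $p\ne q$ are columns of $P$. We write $u\to_d v$ if some complete $P$-fact has $u$ in column $p$ and $v$ in column $q$. The reverse of $d$ is $d^-=(P,q,p)$. For binary $P$, we abbreviate $(P,1,2)$ to $P$.

A *path schema* is a sequence $\omega=d_1\cdots d_\ell$ of transitions, and $\top$ is the empty sequence. A path matching $\omega$ is a sequence of constants $u_0\to_{d_1}\cdots\to_{d_\ell}u_\ell$, with repetitions allowed.

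**Queries.** A *query* $Q=(\mathcal D,f,y)$ consists of a database $\mathcal D$ whose only incomplete fact is $f$, and a *candidate* $y$ occurring in $\mathcal D$. Its *head* is the predicate of $f$ together with the null position. The constants $c_r$ at the other positions $r$ are its *sources*. Let $\mathtt{count}_Q(r,\omega)$ be the number of paths from $c_r$ to $y$ matching $\omega$, and let $\#_Q(\omega)=\sum_r\mathtt{count}_Q(r,\omega)$.

**MC Models.** Call the transitions and $\top$ *symbols*, and let $K$ be their number. A word of symbols *spells* the path schema obtained by deleting its occurrences of $\top$. A model $\mathcal M$ of rank $N$ and depth $L$ has a threshold $\beta\ge0$ and, for each head, a tensor $\mathbf b\in[0,1]^{N\times L\times K}$. It outputs the candidate of $Q$ exactly when $s(Q)>\beta$, where

$$s(Q)=\sum_\omega \mathtt{wt}(\omega)\,\#_Q(\omega),\qquad \mathtt{wt}(\omega)=\sum_{d_1\cdots d_L\text{ spelling }\omega}\ \sum_{i=1}^N\prod_{j=1}^L\mathbf b(i,j,d_j).$$

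**Extracted Programs.** Let $\mathring C(\omega)=\lfloor\beta/\mathtt{wt}(\omega)\rfloor+1$, or $0$ if $\mathtt{wt}(\omega)=0$. A rule chooses integers $0\le C_{r,\omega}\le\mathring C(\omega)$ for $\omega\neq\top$, and $C_{r,\top}\in\{0,1\}$. It fires on $Q$ exactly when $\mathtt{count}_Q(r,\omega)\ge C_{r,\omega}$ for all $r$ and $\omega$. For $\gamma\ge0$, the program $\mathcal R^\gamma_{\mathcal M}$ contains, for each head, the rules with $\sum_{r,\omega}C_{r,\omega}\mathtt{wt}(\omega)>\gamma$ (Anonymous, 2027, Definition 6).

**MC-max Models.** These have the same parameters. The score is the largest product $\prod_j\mathbf b(i,j,d_j)$ over all $i$ and all words spelling some $\omega$ with $\#_Q(\omega)>0$, or zero if there is none. Each extracted rule tests for one path from one source and contains no inequalities. The program extracted at $\gamma$ is faithful to the model with its threshold replaced by $\gamma$ (Anonymous, 2027, Theorem 3).

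## 3 Faithful Thresholds

**Definition 1.** THRESHOLD asks, given $\mathcal M$ and $\gamma$, whether the program extracted at $\gamma$ is faithful to $\mathcal M$. EQUIVALENCE asks whether two given models over one schema have the same outputs on every database. The schema is part of the input, tensors are listed explicitly, and all numbers are rationals written in binary.

Among the possible rules that fire on $Q$, the best has the *truncated score*

$$\hat s(Q)=\sum_{r,\omega}\mathtt{wt}(\omega)\min\big(\mathtt{count}_Q(r,\omega),\mathring C(\omega)\big).\tag{1}$$

**Lemma 1.** *Two MC models are equivalent if and only if they agree on all queries. The program $\mathcal R^\gamma_{\mathcal M}$ is faithful to $\mathcal M$ if and only if no query satisfies $\min(\beta,\gamma)<\hat s(Q)\le\max(\beta,\gamma)$. Hence the faithful thresholds form an interval $[a,b)$ with $a\le\beta<b\le\infty$.*

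**Example 1.** Suppose that one binary head has a single path schema $PP'$ of positive weight, namely $0.42$, and that all other weights vanish. For $\beta=0.5$ the truncated scores are $0$, $0.42$ and $0.84$. The faithful thresholds form the interval $[0.42,0.84)$.

## 4 Hardness for the MC Model

We first reduce systems of equations on path counts to a single threshold test. We then encode tilings by such systems in two ways. All proofs are in Appendix B.

### 4.1 Count Specifications

**Definition 2.** A *specification* consists of a schema, a head, and equations $\#(\omega)=m_\omega$ for finitely many distinct $\omega$, with each $m_\omega\in\mathbb N$ in binary. A *solution* is a query with that head satisfying the equations. The specification is *regular* if at least two of the $m_\omega$ are positive and every solution has pairwise distinct sources.

**Example 2.** The equations $\#(G)=1$, $\#(AB)=5$ and $\#(AA^-G)=4$ have no solution with a single source $x$. The five middle constants $u$ of the $AB$-paths give five paths $x,u,x,y$ matching $AA^-G$.

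**Lemma 2.** *Fix $L\ge2$. Given a regular specification whose path schemas have length at most $L$, one can compute in polynomial time rank-one, depth-$L$ models $\mathcal M_0,\mathcal M_1$, differing only in their thresholds $\beta_0<\beta_1$, such that the following are equivalent:*

1. *The specification has no solution.*
2. *$\mathcal M_0$ and $\mathcal M_1$ are equivalent.*
3. *$\mathcal R^{\beta_1}_{\mathcal M_0}$ is faithful to $\mathcal M_0$.*
4. *$\mathcal R^{\beta_0}_{\mathcal M_1}$ is faithful to $\mathcal M_1$.*

*Only binary predicates are added to the schema, and only the specified head has a nonzero tensor.*

A rank-one model cannot give positive weight to the specified path schemas alone, because it also weights every mixture of their steps. The proof absorbs these unwanted counts into slack paths, whose weights prevent them from standing in for a specified count.

### 4.2 Depth Three over Binary Relations

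An instance of TILING has a number $k\ge1$ in unary, a set $\mathsf T$ of at least two tiles, horizontal and vertical compatibility relations, and a tile $t_0$. It asks for a compatible tiling of the $2^k\times2^k$ square with $t_0$ at the origin. This problem is NEXP-complete (Fürer, 1984; van Emde Boas, 1997).

**Lemma 3.** *TILING reduces in polynomial time to solvability of regular specifications with binary predicates and path schemas of length at most three.*

Three steps suffice to count the edges between two sets of constants. The difficulty is to force exponentially many constants to carry distinct grid positions using only such totals. We use an extremal property: among lists of $n$ numbers with a given mean and variance, the arithmetic progression uniquely maximizes the sum of pairwise distances.

### 4.3 Depth Two over Wide Tables

**Lemma 4.** *TILING reduces in polynomial time to solvability of regular specifications with a ternary head and path schemas of length at most two.*

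A path of length two never uses an edge between two constants other than the sources and the candidate. Nevertheless, its counts can constrain entire rows. We force the incomplete row to contain the candidate $y$ and another constant $x$. These two constants then act as truth values in the columns of a wide table. Each row certifies a conjunction of clauses about two further constants.

**Theorem 1.** *For MC models, THRESHOLD and EQUIVALENCE are coNEXP-complete. Hardness holds at rank one in each of the following cases:*

1. *The depth is any fixed $L\ge3$ and all predicates are binary.*
2. *The depth is two and only one head, which is ternary, has a nonzero tensor.*

*THRESHOLD remains hard when restricted to $\gamma>\beta$, and when restricted to $\gamma<\beta$.*

Since $\mathrm{NP}\ne\mathrm{NEXP}$, these problems lie outside both NP and coNP. Thus they have no polynomial-time encoding as a SAT instance or an integer linear program, without any complexity assumption.

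## 5 Cases with Short Certificates

### 5.1 Shallow MC Models

The reduction in Lemma 4 needs wide tables, two sources, and a candidate equal to a source. Removing any one of them lowers the complexity.

**Theorem 2.** *For MC models of arbitrary rank, THRESHOLD and EQUIVALENCE are coNP-complete at depth one. They are also coNP-complete at depth two under any one of these restrictions:*

- *(a) The arity is bounded by a constant.*
- *(b) Only binary heads have nonzero tensors, although other tables may be wide.*
- *(c) For both models and programs, the candidates for a row exclude the constants in that row.*

A counterexample may still need exponentially many constants. Under these restrictions, however, it can be obtained from a small database by cloning constants. The MC results in Table 1 of Anonymous (2027) use depth two and arity at most four, so they fall under (a).

### 5.2 MC-max Models

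For comparison, the standard canonical-database argument settles max aggregation.

**Proposition 1.** *For MC-max models, THRESHOLD and EQUIVALENCE are in P for every fixed depth. They are coNP-complete when the depth is part of the input.*

## 6 Conclusion and Future Work

Faithfulness of an MC program is automatic at $\gamma=\beta$, but testing it at another threshold is coNEXP-complete. This complexity begins at depth three for bounded arity and at depth two for wide tables. At depth two, excluding a row's own values from its candidates brings the problem down to coNP.

These are worst-case results. The hard instances have growing schemas, weights with polynomially many bits, and exponentially close thresholds. Large cardinality bounds are necessary: at fixed depth, both problems are in coNP when $\mathring C$ is polynomially bounded (Appendix B.6). We leave open the complexity for a fixed schema with growing depth.

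## A Extended Related Work

**Reconstruction from Counts.** Böker et al. (2024) studied the existence of a graph with prescribed homomorphism counts. Gervens et al. (2026) proved NEXP-completeness by using patterns that describe copies of a Boolean circuit. For edge-labelled directed graphs with two distinguished vertices, Lemma 3 obtains hardness from paths with at most three edges. The certificates in Appendix B.7 show that two edges do not suffice. Database generation from count constraints was studied by Arasu et al. (2011) and Saccà et al. (2012), for languages richer than path counts. We know of no earlier counterpart to the arity separation at length two.

**Verification of Neural Models.** Chernobrovkin et al. (2025) prove (co)NEXP-completeness for quantized graph neural networks with readout. For connected sum-aggregation homomorphism networks, ten Cate et al. (2026) prove that subsumption is coNEXP-complete on databases of bounded degree. These models can express Boolean combinations of local conditions, including negations, so the lower bounds do not transfer to MC models.

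**Borrowed Techniques.** Packing many equations into one number is familiar from reductions to Subset Sum. The extremal property in Lemma 3 is the equality case of the classical bound on Gini's mean difference by the standard deviation (Glasser, 1961). Gervens et al. (2026) also use an equality case, that of Cauchy–Schwarz, to force regular degrees. Lemma 4 follows Tobies (2000) in generating all grid positions and then bounding the number of cells. The use of sparse integer combinations in Theorem 2 follows Kuncak and Rinard (2007). Proposition 1 uses the method of Chandra and Merlin (1977).

## B Proofs

### B.1 Proof of Lemma 1

Whether a model or program completes $f$ with $y$ depends only on $f$, $y$ and the complete facts. If $y$ occurs in neither $f$ nor a complete fact, all counts vanish and $y$ is rejected. Agreement on queries therefore implies agreement on databases. The converse holds because, on the database of a query, different candidates yield different facts.

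A rule that fires on $Q$ has score at most $\hat s(Q)$. The rule whose cardinalities are the truncated counts fires and attains this value. Thus $\mathcal R^\gamma_{\mathcal M}$ outputs $y$ exactly when $\hat s(Q)>\gamma$.

For positive weights we have $\mathring C(\omega)\mathtt{wt}(\omega)>\beta$, so

$$\hat s(Q)\ne s(Q)\ \Longrightarrow\ \text{a single term of (1) exceeds }\beta.\tag{2}$$

Since $\hat s\le s$, the model outputs $y$ exactly when $\hat s(Q)>\beta$. This proves the criterion. The interval statement follows because $\hat s$ takes finitely many values. ∎

### B.2 Proof of Lemma 2

**Bounding the counts.** From any solution, keep only $f$ and one witnessing fact for each step of each path counted in an equation. This is still a solution, with at most $\epsilon=\nu(1+L\sum_\omega m_\omega)$ constants. In it, $\#(\omega)\le U:=\nu\epsilon^L$ for every $\omega$ of length at most $L$.

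**Exponents.** Number the symbols of the given schema $0,\dots,\kappa-1$, and let $J=\kappa^L$. Identify a word $\sigma_1\cdots\sigma_L$ with the integer $\sigma=\sum_j\sigma_j\kappa^{j-1}<J$. If $\sigma$ spells a path schema with an equation, let $m_\sigma$ be its right-hand side. Otherwise call $\sigma$ *free*, set $m_\sigma=U$, and add binary *slack* predicates $S_{\sigma,1},\dots,S_{\sigma,L}$.

The symbols *allowed* at step $j$ are:

- each original symbol $d$, with digit $d$ and tag $0$;
- each forward transition $S_{\sigma,j}$, with digit $\sigma_j$ and tag $\sigma+1$.

Put $\rho_j=(J+1)^{j-1}$ for $j<L$, $\rho_L=-\sum_{j<L}\rho_j$, and $e_0=J^2|\rho_L|$. Give a symbol allowed at step $j$ the nonnegative exponent

$$e_0+\kappa^{j-1}\cdot\text{digit}+J\rho_j\cdot\text{tag}.$$

For an allowed word $w$, let $e(w)$ be the sum of its exponents. Its tags contribute $J\sum_{j<L}\rho_j(\text{tag}_j-\text{tag}_L)$. Each difference has absolute value at most $J$, so this vanishes only if all tags agree. Otherwise the first nonzero difference would be divisible by $J+1$. Hence, for $0\le\sigma<J$,

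$$e(w)=Le_0+\sigma\iff w=\sigma,\ \text{ or $\sigma$ is free and }w=S_{\sigma,1}\cdots S_{\sigma,L}.\tag{3}$$

**Weights.** Let $e_{\max}=\max_w e(w)$ and $m=\sum_\sigma m_\sigma$. Let $W$ be the least power of two above $2(m+e_{\max})$, and put $\theta=1-1/W$. Then $\theta^e\in[1/2,1]$ for $0\le e\le e_{\max}$. For the specified head, an allowed symbol with exponent $e$ receives weight $\theta^e$. All other weights are zero. Set

$$\beta_1=\sum_\sigma m_\sigma\theta^{Le_0+\sigma},\qquad\eta=W^{-e_{\max}},\qquad\beta_0=\beta_1-\eta.$$

For fixed $L$, the numbers $J$, $e_{\max}$ and $\log W$ are polynomial, so the construction takes polynomial time. Every $\mathtt{wt}(\omega)$ is a multiple of $\eta$, as is $\beta_1$. Thus $\beta_1$ is the only possible score or truncated score in $(\beta_0,\beta_1]$.

**Decoding.** We claim that any assignment $\phi$ of nonnegative integers to path schemas with $\sum_\omega\mathtt{wt}(\omega)\phi(\omega)=\beta_1$ satisfies all equations $\phi(\omega)=m_\omega$.

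Write $\phi(w)$ for its value on the path schema spelled by $w$. Summing over allowed words gives $\sum_w\phi(w)\theta^{e(w)}=\beta_1\le m$, so $\sum_w\phi(w)\le2m$. The integer polynomial

$$\sum_w\phi(w)z^{e(w)}-\sum_\sigma m_\sigma z^{Le_0+\sigma}$$

has the root $(W-1)/W$, and its coefficients have absolute value below $W$. If it were nonzero, the rational root theorem would make its leading coefficient divisible by $W$. It is therefore zero, and (3) proves the claim.

**Truncation.** Suppose that $s(Q)=\beta_1$, or that $\hat s(Q)=\beta_1$ for one of the two models. Apply decoding to the counts or to the truncated counts, respectively. By regularity, at least two path schemas contribute positively to this sum. Every term of (1) is then below $\beta_1$, and hence at most $\beta_0$. By (2), $s(Q)=\hat s(Q)$. Lemma 1 now shows that statements 2–4 each say that no query has score $\beta_1$.

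**Soundness.** If $s(Q)=\beta_1$, then $Q$ has the specified head and satisfies the equations by decoding. Deleting the slack facts leaves a solution.

**Completeness.** Take a solution with all counts at most $U$, and choose a source $x$. For each free $\sigma$, add $U-\#(\sigma)$ paths from $x$ to $y$ matching $S_{\sigma,1}\cdots S_{\sigma,L}$, all with fresh internal constants.

Under an allowed word, the $j$-th internal constant of such a path can be entered only at step $j$ and left only at step $j+1$, both along that path. So a path from a source to $y$ that uses a slack symbol is one of the added paths. Each is counted once, since the sources are distinct. By (3), the score is $\beta_1$. ∎

### B.3 Encoding Tilings by Sets

Both reductions use the following notation. Put $n=4^k$. A *position* is an integer $0\le p<n$ with bits $p_1,\dots,p_{2k}$, least significant first. The first $k$ bits give its column and the others its row.

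For $1\le j\le2k$, let $I_j=\{1,\dots,j-1\}$ if $j\le k$, and $I_j=\{k+1,\dots,j-1\}$ otherwise. Define

$$Z_{j,i}=\begin{cases}\{(0,1)\}&i=j,\\ \{(1,0)\}&i\in I_j,\\ \{(0,0),(1,1)\}&\text{otherwise,}\end{cases}\qquad \mathrm{Adj}_j=\{(p,q):(p_i,q_i)\in Z_{j,i}\text{ for all }i\}.$$

Thus $\mathrm{Adj}_j$ describes an increment whose carry stops at bit $j$, and $|\mathrm{Adj}_j|=n/2^{|I_j|+1}$. Let $\Gamma_j$ be the horizontal compatibility relation for $j\le k$, and the vertical one otherwise. A tiling is a map $\tau$ with $\tau(0)=t_0$ and $(\tau(p),\tau(q))\in\Gamma_j$ whenever $(p,q)\in\mathrm{Adj}_j$.

A *layout* assigns a finite set $X_\lambda$ to each *label* $\lambda$ below, respecting the declared sizes, containments and disjointness conditions.

| Label $\lambda$ | Size $n_\lambda$ | Contained in | Disjoint from |
|---|---|---|---|
| all | $\lvert\mathsf T\rvert n$ | | |
| $t\in\mathsf T$ | $n$ | all | every other tile |
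| $\neg t$ | $(\lvert\mathsf T\rvert-1)n$ | | $t$ |
| cell | $n$ | all | |
| $(i,b)$, for $1\le i\le2k$, $b\in\{0,1\}$ | $n/2$ | cell | $(i,1-b)$ |
| $\text{left}_j$ | $\lvert\mathrm{Adj}_j\rvert$ | $(j,0)$, and $(i,1)$ for $i\in I_j$ | |
| origin | $1$ | $t_0$ and every $(i,0)$ | |

In a layout, the tile sets partition $X_{\text{all}}$, and $X_{(i,0)},X_{(i,1)}$ partition $X_{\text{cell}}$. Every *cell* $u\in X_{\text{cell}}$ therefore has one tile and one position $\mathrm{pos}(u)$.

Suppose that $\mathrm{pos}$ is a bijection. Then the cell at position $0$ has tile $t_0$. Comparing sizes also shows that $X_{\text{left}_j}$ consists of exactly the cells whose position begins a pair in $\mathrm{Adj}_j$.

Every tiling $\tau$ has a *canonical layout*. Here $X_{\text{all}}$ consists of all pairs $(p,t)$, the set $X_t$ contains those with second entry $t$, and $X_{\neg t}$ is its complement. The cells are the pairs $(p,\tau(p))$, with position $p$. This determines the remaining sets.

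### B.4 Proof of Lemma 3

Use a binary head, whose source we call $x$, and binary predicates $G,O,E_j,A_\lambda,B_\lambda$. The equations, for all indices and labels, are:

- **(A1)** $\#(G)=1$.
- **(A2)** $\#(A_\lambda B_\lambda)=\#(A_\lambda A_\lambda^-G)=\#(GB_\lambda^-B_\lambda)=n_\lambda$.
- **(A3)** $\#(A_\lambda B_\mu)$ is $n_\lambda$ if $\lambda$ is declared contained in $\mu$, and $0$ if they are declared disjoint.
- **(A4)** $\#(A_{(i,1)}B_{(i',1)})=n/4$ for $i\ne i'$.
- **(A5)** $\#(A_{\text{cell}}OB_{(i,1)})=\frac n4(n-1+2^{i-1})$ and $\#(A_{(i,1)}OB_{\text{cell}})=\frac n4(n-1-2^{i-1})$.
- **(A6)** $\#(A_{\text{cell}}E_jB_{\text{cell}})=|\mathrm{Adj}_j|$, and $\#(A_{(i,a)}E_jB_{(i,b)})=0$ for $(a,b)\notin Z_{j,i}$.
- **(A7)** $\#(A_tE_jB_{t'})=0$ for $(t,t')\notin\Gamma_j$.

This specification is regular and computable in polynomial time. The numbers in (A5) equal $\sum_{q:q_i=1}q$ and $\sum_{p:p_i=1}(n-1-p)$. They count the pairs $p<q$ with $q_i=1$ and with $p_i=1$, respectively.

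**Completeness.** Given a tiling, take its canonical layout and fresh constants $x,y$. Include $G(x,y)$, and include $A_\lambda(x,u)$ and $B_\lambda(u,y)$ for $u\in X_\lambda$. For cells $u,v$, include $O(u,v)$ if $\mathrm{pos}(u)<\mathrm{pos}(v)$, and $E_j(u,v)$ if their positions form a pair in $\mathrm{Adj}_j$. All equations hold.

**Soundness.** Consider a solution, and let $X_\lambda=\{u:A_\lambda(x,u)\}$ and $X'_\lambda=\{u:B_\lambda(u,y)\}$. By (A1), $G(x,y)$ holds. Each $u\in X_\lambda$ gives a path $x,u,x,y$ matching $A_\lambda A_\lambda^-G$. Each $u\in X'_\lambda$ gives a path $x,y,u,y$ matching $GB_\lambda^-B_\lambda$. By (A2), both sets have size at most $n_\lambda$ and their intersection has size $n_\lambda$. So they coincide, and by (A3) they form a layout.

List the positions of the cells as $a_0\le\dots\le a_{n-1}$. Expanding positions into bits, the sizes of the sets $X_{(i,1)}$ and (A4) give

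$$\sum_pa_p=\sum_pp,\qquad\sum_pa_p^2=\sum_pp^2.\tag{4}$$

Likewise, (A5) gives

$$\sum_{\text{cells }u,v\,:\,O(u,v)}\big(\mathrm{pos}(v)-\mathrm{pos}(u)\big)=\sum_{p<q}(q-p).$$

An unordered pair of cells contributes at most the distance between its positions to the left side. Therefore

$$\sum_p(2p-n+1)a_p=\sum_{p<q}(a_q-a_p)\ \ge\ \sum_{p<q}(q-p)=\sum_p(2p-n+1)p.$$

The first identity in (4) now yields $\sum_ppa_p\ge\sum_pp^2$. The second gives

$$\sum_p(a_p-p)^2=2\sum_pp^2-2\sum_ppa_p\le0.$$

Hence $a_p=p$ for all $p$, and $\mathrm{pos}$ is a bijection.

By (A6), there are $|\mathrm{Adj}_j|$ many $E_j$-edges between cells, and each joins positions forming a pair in $\mathrm{Adj}_j$. Thus every such pair is joined. By (A7), its tiles are compatible. The cells therefore define a tiling. ∎

### B.5 Proof of Lemma 4

**Requirements.** An *alternative* is a pair $(\lambda,\mu)$ of labels, and a *clause* is a list of two alternatives. A *requirement* consists of a label $\alpha$ and a list of clauses. It holds in a layout if, for every $u\in X_\alpha$, there is a $v$ such that each clause has an alternative $(\lambda,\mu)$ with $u\in X_\lambda$ and $v\in X_\mu$.

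For each $1\le j\le2k$, we use two requirements.

- $\text{flip}_j$ has $\alpha=\text{cell}$. For each $i$, it has a clause with alternatives $((i,a),(i,b))$, where $a\ne b$ if $i=j$, and $a=b$ otherwise.
- $\text{next}_j$ has $\alpha=\text{left}_j$. For each $i$, it has a clause with alternatives $((i,a),(i,b))$ for $(a,b)\in Z_{j,i}$, a sole alternative being listed twice. For each $(t,t')\notin\Gamma_j$, it also has the clause with alternatives $(\neg t,\text{all})$ and $(\text{all},\neg t')$.

Every canonical layout satisfies these requirements. Conversely, suppose that a layout does. The positions of its cells are closed under every bit flip, so all $n$ positions occur. As there are $n$ cells, $\mathrm{pos}$ is a bijection. The requirements $\text{next}_j$ then make adjacent tiles compatible, so a tiling exists. It remains to express the layout and the requirements by equations.

**Tables.** Use a ternary head $P_0$ with its null in the last position, and a binary predicate $R$. Add the following tables.

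- Each label has a table with columns named $0,g,1$.
- Each requirement has a table with columns $0,g,1,2$, and one further column for each occurrence of an alternative in a clause.

The column $g$ and the alternative columns are *flag columns*. We omit the table name from transitions. Certain transitions are *ports* and carry labels. In the table of $\lambda$, the port $\pi_\lambda=(g,1)$ has label $\lambda$. In a requirement table, the port $(g,1)$ has label $\alpha$. If $c$ is the column of an alternative $(\lambda,\mu)$, the ports $(c,1)$ and $(c,2)$ have labels $\lambda$ and $\mu$.

**Equations.** First impose $\#(\top)=1$. The sources are then the candidate $y$ and a constant $x\ne y$. Write $z[d]=\{u:z\to_du\}$ and $\langle d,e\rangle=\#(de^-)$. By definition,

$$\#(d^-)=|\{x,y\}\cap y[d]|,\qquad\langle d,e\rangle=|y[d]\cap y[e]|+|x[d]\cap y[e]|.\tag{5}$$

In each item below, all transitions written as pairs of columns belong to the same table.

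- **(W1)** $\#(R)=0$, $\#(R^-)=1$ and $\langle R,R\rangle=1$.
- **(W2)** For each flag column $c$: $\langle(c,0),R\rangle=\langle(c,0),(c,0)\rangle=2$.
- **(W3)** For each port $\pi=(c,q)$ with label $\lambda$: $\langle(0,q),\pi\rangle=n_\lambda+1$ and $\langle\pi_\lambda,\pi\rangle=2(n_\lambda+1)$.
- **(W4)** $\langle\pi_\lambda,R\rangle=2$ for each $\lambda$. Also, $\langle\pi_\mu,\pi_\lambda\rangle$ is $2(n_\lambda+1)$ if $\lambda$ is declared contained in $\mu$, and $2$ if they are declared disjoint.
- **(W5)** For each alternative column $c$: $\#((c,g))=\langle(g,c),(g,c)\rangle=2$.
- **(W6)** For each clause with columns $c,c'$: $\#((c',c))=2$ and $\langle(c,c'),R\rangle=1$.
- **(W7)** For each requirement table: $\langle(2,1),R\rangle=\langle(2,1),(g,1)\rangle=1$.

This specification is regular and computable in polynomial time.

**Soundness.** Consider a solution. We apply (5) to each item in turn.

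1. The equations (W1) give $y\notin y[R]$, then $x\in y[R]$, and finally $y[R]=\{x\}$. Hence $\langle d,R\rangle$ counts how many of the two sets $y[d]$ and $x[d]$ contain $x$.

2. The first equation of (W2) puts $x$ in both $y[(c,0)]$ and $x[(c,0)]$. The second then forces $y[(c,0)]=\{x\}$. Thus every row with $y$ in a flag column has $x$ in column $0$.

3. For a port $\pi=(c,q)$ with label $\lambda$, step 2 gives $y[\pi]\subseteq x[(0,q)]$. The first equation of (W3) therefore gives $|y[\pi]|\le n_\lambda+1$. Both summands of $\langle\pi_\lambda,\pi\rangle$ are at most $|y[\pi]|$. So the second equation forces $|y[\pi]|=n_\lambda+1$ and $y[\pi]\subseteq y[\pi_\lambda]$. The size statement also applies to $\pi_\lambda$, whence $y[\pi]=y[\pi_\lambda]$.

4. By (W4), $x$ lies in both $y[\pi_\lambda]$ and $x[\pi_\lambda]$. Put $X_\lambda=y[\pi_\lambda]\setminus\{x\}$, a set of size $n_\lambda$. The declared containments follow from (W4) as in step 3. For labels declared disjoint, $x$ already contributes the full count of $2$, so $X_\lambda\cap X_\mu=\emptyset$. These sets form a layout.

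5. By (W5), $y[(g,c)]$ contains $x$ and $y$ and has at most two elements. A row with $y$ in column $g$ therefore has only $x$ or $y$ in each alternative column.

6. The first equation of (W6) gives $x\in y[(c,c')]$. The second then gives $x\notin x[(c,c')]$. No row has $x$ in both columns of a clause.

7. We have $x\in y[(g,1)]$ by steps 3 and 4. By the first equation of (W7), $x$ contributes $1$ to $\langle(2,1),(g,1)\rangle$. By the second, nothing else contributes. So no row has $x$ in column $2$ and an element of $X_\alpha$ in column $1$.

Now fix a requirement and $u\in X_\alpha$. By step 3, its table has a row with $y$ in column $g$ and $u$ in column $1$. Let $v$ be the entry in column $2$; step 7 gives $v\ne x$. By steps 5 and 6, each clause has an alternative $(\lambda,\mu)$ whose column holds $y$ in this row. By step 3, $u\in X_\lambda$ and $v\in X_\mu$. All requirements hold, so a tiling exists.

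**Completeness.** Take a canonical layout and fresh constants $x,y,\bot$. Include $P_0(x,y,?)$ and $R(y,x)$. The table of $\lambda$ consists of the rows $(x,z,u)$ with $z\in\{x,y\}$ and $u\in X_\lambda\cup\{x\}$. A requirement table has the following rows, all with $x$ in column $0$.

| Rows | $g$ | Columns $1,2$ | Alternative columns |
|---|---|---|---|
| One for each $u\in X_\alpha$, with a witness $v$ | $y$ | $u,v$ | in each clause, $y$ for one satisfied alternative and $x$ for the other |
| Three rows | $y$ | $x,x$ | $(y,x)$, $(x,y)$ and $(y,y)$, respectively, in every clause |
| For each column $c$ of an alternative $(\lambda,\mu)$, and each $(u,v)\in(X_\lambda\times X_\mu)\cup\{(x,x)\}$ | $\bot$ | $u,v$ | $y$ in $c$, and $\bot$ elsewhere |
| One row | $x$ | $x,x$ | $\bot$ everywhere |

All sets $X_\lambda$ are nonempty. By (5), the following identities verify the equations.

- (W1): $R$ contains only $(y,x)$.
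- (W2): $y[(c,0)]=x[(c,0)]=\{x\}$ for every flag column $c$.
- (W3), (W4): a port $\pi=(c,q)$ with label $\lambda$ has $y[\pi]=X_\lambda\cup\{x\}\subseteq x[(0,q)]$. Also, $y[(0,q)]=\emptyset$ and $x[\pi_\lambda]=y[\pi_\lambda]$.
- (W5): $y[(g,c)]=\{x,y\}$ and $x[(g,c)]=\{\bot\}$.
- (W6): $y[(c,c')]=\{x,y,\bot\}$ and $x[(c,c')]=\{y\}$.
- (W7): $y[(2,1)]=\emptyset$ and $x[(2,1)]=\{x\}$. ∎

### B.6 Proof of Theorem 1

**Hardness.** Combine Lemma 2 with Lemma 3 or Lemma 4. Statements 3 and 4 of Lemma 2 cover the two directions of changing the threshold.

**Membership.** By the proof of Lemma 1, a negative answer is witnessed by a query, and only its truncated scores matter. Let $C$ be the largest cardinality bound of the input models, and $L$ their largest depth.

For each $r$ and $\omega$, select $\min(\mathtt{count}_Q(r,\omega),C)$ matching paths. Keep a witnessing fact for each of their steps, together with $f$ and a fact containing $y$. Counts cannot increase, so all truncated scores are preserved. At most $\nu K^LCL+2$ facts remain.

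If $\Delta$ is the product of all input denominators, every positive path schema weight is at least $\Delta^{-L}$. Thus $C$ is at most exponential in the input size. A nondeterministic machine can guess the reduced query and compute its counts by matrix multiplication in exponential time. This proves membership in coNEXP. If $L$ is fixed and $C$ is polynomially bounded, the same procedure takes polynomial time. ∎

### B.7 Proof of Theorem 2

Under (c), Lemma 1 holds with the same proof for queries whose candidate is not a source.

**Hardness.** Take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and target $a\ge1$ (Garey & Johnson, 1979). Put $A=\sum_ia_i$. For one binary head, give a binary predicate $G_i$ weight $a_i/A$ at step one. At depth two, give $\top$ weight one at step two. All other weights are zero.

The relevant counts are at most one, so no truncation occurs. The scores are exactly the subset sums divided by $A$, and all are attained with the candidate different from the source. The thresholds $(a-1)/A$ and $a/A$ give coNP-hardness of both problems in every stated case.

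**Membership at depth one.** Every $\mathtt{count}_Q(r,\omega)$ is at most one, so the witness in Appendix B.6 has polynomial size.

**Cloning.** At depth two, fix a counterexample $(\mathcal D,f,y)$ of at most exponential size. Let $S$ consist of its sources and $y$, so $|S|\le\nu$. For $z\notin S$, let $\mathbf u(z)$ be the 0/1 vector indexed by triples $(r,d,e)$ that records whether $c_r\to_dz\to_ey$. All counts are determined by the transitions within $S$ and by $\sum_{z\notin S}\mathbf u(z)$.

To *clone* $z\notin S$, copy every fact containing $z$, replacing $z$ throughout by one fresh constant $z'$. This preserves all transitions between old constants and gives $\mathbf u(z')=\mathbf u(z)$. Given a query and binary numbers of clones for its constants, we can therefore compute the resulting counts in polynomial time.

**A small database.** We claim that there is a polynomial-size set $Z_0$ of constants outside $S$ with the following property. For every set $Z\supseteq Z_0$ of constants of $\mathcal D$ outside $S$, there is a query $(\mathcal D_Z,f,y)$, of size polynomial in $|Z|$ and the input, such that:

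- the transitions within $S$ are the same as in $\mathcal D$;
- each $z\in Z$ has the same vector $\mathbf u(z)$ as in $\mathcal D$;
- all other constants outside $S$ have vector zero.

Start with $f$, a fact of $\mathcal D$ containing $y$, and one fact of $\mathcal D$ witnessing each instance $u\to_dv$ with $u,v\in S$. Put their constants outside $S$ into $Z_0$. Continue according to the restriction.

*(a) Bounded arity.* The *shape* of a complete fact is obtained by blanking its entries outside $S$. There are at most $\delta(\nu+1)^\nu$ shapes. Choose a representative in $\mathcal D$ of each occurring shape, and add its constants outside $S$ to $Z_0$. Whenever $z\in Z$ occurs in column $q$ of a fact of some shape, add the representative of that shape with $z$ placed in column $q$. Every constant of $Z$ now occupies exactly the same pairs of shape and column as in $\mathcal D$. These pairs determine its transitions to and from $S$. No new shape arises, so the transitions within $S$ are also preserved.

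*(c) The candidate is not a source.* Whenever $u\to_{(P,p,q)}z$ in $\mathcal D$, with $u\in S$ and $z\in Z$, add a $P$-fact with $u$ in column $p$, $z$ in column $q$, and fresh constants elsewhere. This reproduces the transitions between $S$ and $Z$. Each fresh constant shares a fact with only one member of $S$. It cannot be adjacent to both a source and $y$, so its vector is zero.

*(b) Binary head.* If the source differs from $y$, use the preceding case. Otherwise $S=\{y\}$. For each column $p$ of a predicate $P$ that holds $y$ in some complete fact, form a *template* with $y$ in column $p$. In each other column $q$, place an element of $y[(P,p,q)]\setminus\{y\}$ if there is one, and $y$ otherwise. Add these constants, other than $y$, to $Z_0$. For each $z\in Z\cap y[(P,p,q)]$, add the template with $z$ placed in column $q$.

This supplies all original transitions from $y$ to $Z$. It creates no new transition involving $y$. Indeed, a column holding $y$ in an added fact holds $y$ in every complete $P$-fact of $\mathcal D$ with $y$ in column $p$. Every other entry occurs in its column in at least one such fact. The claim follows.

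**The certificate.** Eisenbrand and Shmonin (2006) prove the following. A nonnegative integer combination of vectors from a finite set in $\mathbb Z^D$, with entries of absolute value at most $M$, is also such a combination of at most $2D\log_2(4DM)$ of them.

Apply this with $M=1$ and $D\le\nu K^2$. It gives a polynomial-size set $Z_1$ of constants outside $S\cup Z_0$ with

$$\sum_{z\notin S\cup Z_0}\mathbf u(z)=\sum_{z\in Z_1}k_z\mathbf u(z),\qquad k_z\ge1,\quad\mathbf u(z)\ne0\ \text{ for }z\in Z_1.$$

Each $k_z$ is at most the number of constants in $\mathcal D$, so it has polynomially many bits. Take $\mathcal D_{Z_0\cup Z_1}$ with $k_z-1$ clones of each $z\in Z_1$. This query has the same counts as the original counterexample. Its description can be guessed and checked in polynomial time. ∎

### B.8 Proof of Proposition 1

By Section 2, THRESHOLD for MC-max is the special case of EQUIVALENCE in which the tensors coincide.

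**Membership.** Suppose that $\mathcal M$ accepts a query $Q$ and $\mathcal M'$ rejects it. Some rule in the faithful program of $\mathcal M$ fires on $Q$. Replacing its variables by distinct constants gives a query $Q_0$, accepted by $\mathcal M$, that maps homomorphically to $Q$. The rules of $\mathcal M'$ have no inequalities, so any that fired on $Q_0$ would fire on $Q$. Hence $\mathcal M'$ rejects $Q_0$.

There are at most $\delta\nu^2K^L$ such queries, one for each head, source position and path schema. Each has polynomial size and can be scored in polynomial time by dynamic programming over the $L$ steps. We enumerate them for fixed $L$, and otherwise guess one.

**Hardness.** Subset Product asks whether a subcollection of positive integers $a_1,\dots,a_L$ has product $a\ge2$. It is NP-complete (Garey & Johnson, 1979, SP14). Put $A=\max_ja_j$. For one binary head, give weight $a_j/A$ to a binary predicate $G_j$ at step $j$, and weight $1/A$ to $\top$ at every step. All other weights are zero.

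Every positive score is a subset product divided by $A^L$. Each such value is attained on a directed path using the chosen predicates in order. The thresholds $(a-1)/A^L$ and $a/A^L$ thus give equivalent models exactly when the instance has no solution. ∎
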